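# On the Convergence Time of Multiuser Throughput Allocation with Simultaneous Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized switch serves $N$ users. Its states are i.i.d., with a distribution unknown to the scheduler. Service rates are at most 1, and each user, if given priority, could obtain throughput at least $1/4$. We ask how many slots are needed, in the worst case, to bring the expected throughput of every user within a factor $1\pm\epsilon$ of its $\alpha$-fair value.

For fixed $\alpha>0$, large $N$, and $\epsilon\le 1/32$, the answer is of order $N^{1+\max\{\alpha,1/\alpha\}}/\epsilon^2$. The lower bound holds for all schedulers, and the gradient algorithm attains it after a warm-up of its parameter. If at most two users are served per slot, the order is $N^{1+\max\{\alpha,1\}}/\epsilon^2$, up to a factor $\log N$. With one user per slot, $N/\epsilon^2$ slots suffice, up to logarithmic factors.

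When simultaneous service is unrestricted, the lower bound $N^2/\epsilon^2$ holds for every utility $\sum_n h(u_n)$ with $h$ continuously differentiable, increasing, and strictly concave. Proportional fairness therefore has the smallest order of convergence time in this class.

*Subject classifications:* communications; queues: algorithms, optimization; statistics: estimation.

## 1. Introduction

In the generalized switch of Stolyar (2005), a random state determines which service rate vectors are available in each time slot. The long-term throughputs $u=(u_1,\dots,u_N)$ range over a convex set $V$, and the aim is to reach the maximizer $u^*$ of a concave utility $H$. The gradient algorithm keeps an exponential average $X(t)$ of past service, with parameter $\beta$, and picks the rate vector having the largest scalar product with $\nabla H(X(t))$.

Stolyar proved that, as $\beta\to0$, its expected throughputs approach $u^*$ within a time of order $1/\beta$. His theorem extends the results of Agrawal and Subramanian (2002) and Kushner and Whiting (2002). It allows for simultaneous service of several users, finite decision sets, and utilities such as $\sum_n\log u_n$ that are singular at zero. It does not say how small $\beta$ must be, so it does not bound the number of slots needed for a given accuracy.

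We determine this number in the worst case, and show that simultaneous service changes it by a power of $N$. Suppose that the states are i.i.d., the rates are at most 1, and each user could obtain throughput at least $1/4$ if given priority. Suppose also that at most $s$ users are served per slot. The *convergence time* is the time that the best scheduler, not knowing the state distribution, needs to bring every expected throughput within a factor $1\pm\epsilon$ of its optimal value. (See §5 for the definition.) For $\alpha$-fair utilities, large $N$, and $\epsilon\le1/32$, we obtain the following orders.

| Users per slot | Convergence time | Precision |
|---|---|---|
| $s=1$ | at most $N/\epsilon^2$ | logarithmic factors |
| $s=2$ | $N^{1+\max\{\alpha,1\}}/\epsilon^2$ | one factor $\log N$ |
| $s=N$ | $N^{1+\max\{\alpha,1/\alpha\}}/\epsilon^2$ | constants depending on $\alpha$ |

The mechanism is easiest to describe for proportional fairness (PF), that is, $\alpha=1$. Changing one user's throughput by a fraction $\epsilon$ has a second-order effect of about $\epsilon^2$ on the utility. Changing $N$ throughputs by a fraction $\delta$ has an effect of about $N\delta^2$. Simultaneous service can tie the two changes together. Perturbations of relative size $\delta=\epsilon/\sqrt N$ then decide what the single user should receive.

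Detecting such a perturbation in a state probability of order $1/N$ takes $N/\delta^2=N^2/\epsilon^2$ slots. If $u^*$ depended linearly on the perturbations, averaging over users would save a factor $N$. Finite decision sets make the dependence nonlinear enough to prevent this.

The closest earlier results are due to Neely (2019, 2020). The first paper gives convergence rates for the gradient algorithm when $\nabla H$ is Lipschitz, which excludes the $\alpha$-fair utilities. The second proves that every scheduler has a utility gap of order at least $(\log T)/T$ over the first $T$ slots of a two-user system. Li et al. (2015) derive a lower bound of order $1/T$ from the discreteness of the rates. These converses concern the dependence on time in a fixed system. To our knowledge, the dependence on the number of users has not been determined before.

Service of one user at a time is also studied as online fair allocation. Gao et al. (2021) prove mean-square convergence of a PF-type rule, with constants polynomial in $N$, and ask whether this dependence can be improved. See also Yang et al. (2024, 2026). For deterministic optimization of a logarithmic barrier, Zhao and Freund (2023) prove an iteration bound quadratic in $N$ for a Frank–Wolfe method with adaptive steps. Our upper bound for PF is a stochastic counterpart of theirs.

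Our lower bounds use two ideas from the estimation of functionals. One is a pair of priors with matching moments (Lepski et al. 1999, Cai and Low 2011). The other is to assign signs to the words of a code (Nemirovski 2000, Koltchinskii and Zhilova 2021). The new element is a switch whose optimal throughputs realize these hard functionals with the amplification described above.

The main contributions are thus the following:

- lower bounds for all schedulers, for every $\alpha>0$ and every $s\ge2$ (Theorem 1);
- upper bounds for the gradient algorithm that match them within a factor $\log N$, and within a constant when $s\ge50\log N$ (Theorem 2);
- an extension of the PF lower bounds to all symmetric additive utilities that are continuously differentiable, increasing, and strictly concave (Theorem 3).

Sections 2–5 set up the problem, and §6 states the results. The key construction is in §7. The remaining proofs are in §§8 and 9, and §10 discusses the assumptions.

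## 2. Notation

We write $x\cdot y$ for the scalar product and $\|x\|$ for the Euclidean norm. For a signed measure on a finite set, $\|\cdot\|_1$ is the sum of the absolute values of its masses. Logarithms are natural.

Unless stated otherwise, $c$ and $C$, with or without subscripts, are positive constants that depend only on $\alpha$. Those without subscripts may change from line to line. Throughout, $N\ge2$ and $0<\epsilon\le1/32$.

## 3. The Model

A *switch* consists of a finite set $M$ of states, a finite set $K(m)$ of decisions for each $m\in M$, and a rate vector $\mu^m(k)$ for each $k\in K(m)$. A *system* is a switch together with a distribution $\pi$ on $M$, with all $\pi_m>0$. The states $m(0),m(1),\dots$ are i.i.d. with law $\pi$, and users always have data to send.

If decision $k(t)$ is taken in slot $t$, the service delivered is $D(t+1)=\mu^{m(t)}(k(t))$. Put
$$U(l_1,l_2)=\frac1{l_2-l_1+1}\sum_{l=l_1}^{l_2}D(l).$$

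For $1\le s\le N$, let $\mathcal S(N,s)$ be the class of $N$-user systems with the following properties.

(A1) Every rate vector lies in $[0,1]^N$.

(A2) For every user $n$, $\sum_m\pi_m\max_k\mu^m_n(k)\ge1/4$.

(A3) Every rate vector has at most $s$ nonzero components.

Condition (A2) is a quantitative form of Stolyar's nondegeneracy assumption. It rules out slow convergence caused by a user who can hardly ever be served.

## 4. Rate Region and Optimization Problem

A *static rule* draws its decision from a distribution that depends only on the current state. The rate region $V$ is the set of mean service vectors of static rules. It is a polytope, and
$$\max_{v\in V}\zeta\cdot v=\sum_m\pi_m\max_{k\in K(m)}\zeta\cdot\mu^m(k)\quad\text{for every }\zeta.\tag{1}$$

Call $h$ *admissible* if it has a continuous, positive, strictly decreasing derivative on $(0,\infty)$. Set $h(0)=h(0+)\ge-\infty$. The utility $H(u)=\sum_nh(u_n)$ has a unique maximizer $u^*$ in $V$.

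The $\alpha$-fair utility (Mo and Walrand 2000) is given by $h'(x)=x^{-\alpha}$, where $\alpha>0$. In this case all $u_n^*$ are positive, because $h'(0+)=\infty$. Define
$$G=G_\alpha(N,s)=\begin{cases}N^{1+\alpha},&\alpha\ge1,\\ N^2s^{1/\alpha-1},&\alpha<1.\end{cases}$$

**Lemma 1.** *A vector $u$ with positive components equals $u^*$ if and only if it is the mean service vector of a static rule that, in every state $m$, uses only decisions maximizing $\nabla H(u)\cdot\mu^m(k)$.*

**Proof.** By concavity, $u=u^*$ if and only if $u$ maximizes $\nabla H(u)\cdot v$ over $V$. Now apply (1). □

## 5. Schedulers and Their Convergence Time

A *scheduler* chooses $k(t)$ from $m(0),\dots,m(t)$ and independent randomization. It may depend on the switch, on $h$, and on $\epsilon$, but not on $\pi$. Its memory and computation are unrestricted.

Let $T$ be a positive integer. A scheduler is *$(\epsilon,T)$-accurate* on a system if
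$$|EU_n(l_1,l_2)-u_n^*|\le\epsilon u_n^*\quad\text{for all }n,\tag{2}$$
whenever $l_1>T$ and $l_2-l_1+1\ge T$. As in Theorem 1 of Stolyar (2005), an initial period is disregarded and only expected throughputs count. A rule that knew $\pi$ could achieve $T=1$.

The *convergence time* $T_h(N,s,\epsilon)$ is the least $T$ for which some scheduler is $(\epsilon,T)$-accurate on all of $\mathcal S(N,s)$. It is infinite if there is no such $T$. For the $\alpha$-fair utility we write $T_\alpha$.

The *gradient algorithm* with parameters $\beta_t\in(0,1)$ is the scheduler
$$k(t)\in\arg\max_{k\in K(m(t))}\nabla H(X(t))\cdot\mu^{m(t)}(k),\qquad X(t+1)=(1-\beta_t)X(t)+\beta_tD(t+1).$$
Ties are broken by any nonanticipating rule. Stolyar's version has $\beta_t\equiv\beta$.

## 6. Bounds on the Convergence Time

**Theorem 1.** *Let $\alpha>0$, $N\ge N_0(\alpha)$, and $2\le s\le N$. Then*
$$T_\alpha(N,s,\epsilon)\ge\frac{cG}{\epsilon^2\log N}.$$
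*If $s\ge50\log N$, then $T_\alpha(N,s,\epsilon)\ge cG/\epsilon^2$.*

*For $\alpha\ge1$, both bounds remain true if (2) is replaced by either of the conditions*
$$\|EU(l_1,l_2)-u^*\|\le\epsilon,\tag{3}$$
$$EU_n(l_1,l_2)\ge(1-\epsilon)u^*_n\quad\text{for all }n.\tag{4}$$

Condition (3) is the one used by Stolyar (2005). Under (4), only a shortfall counts as an error.

**Theorem 2.** *Consider the $\alpha$-fair utility, and let $1\le s\le N$.*

(i) *Let $\beta_t\equiv\beta\le c\epsilon^2/G$ and $X(0)\in[\xi,1]^N$, where $0<\xi\le1$. The gradient algorithm is $(\epsilon,T)$-accurate on $\mathcal S(N,s)$ for all $T\ge C\beta^{-1}\log(1/(\beta\xi))$.*

(ii) *There is a nonincreasing, eventually constant sequence $\beta_t$, depending only on $\alpha,N,s,\epsilon$, with the following property. For $X(0)\in[1/N,1]^N$, the gradient algorithm is $(\epsilon,T)$-accurate on $\mathcal S(N,s)$ for all $T\ge CG/\epsilon^2$.*

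**Corollary 1.** *For $\alpha>0$ and $N\ge N_0(\alpha)$,*
$$cN^{1+\max\{\alpha,1/\alpha\}}\epsilon^{-2}\le T_\alpha(N,N,\epsilon)\le CN^{1+\max\{\alpha,1/\alpha\}}\epsilon^{-2}.$$

The exponent has its unique minimum at $\alpha=1$. It cannot be lowered by choosing another admissible $h$, even one that depends on $N$.

**Theorem 3.** *There are absolute constants $c_0>0$ and $N_0$ such that, for every admissible $h$, all $N\ge N_0$, and $2\le s\le N$,*
$$T_h(N,s,\epsilon)\ge\frac{c_0N^2}{\epsilon^2\log N}.$$
*If $s\ge50\log N$, then $T_h(N,s,\epsilon)\ge c_0N^2/\epsilon^2$.*

The next bound is included for comparison. It shows that Theorem 1 needs simultaneous service.

**Proposition 1.** *For every $\alpha>0$, $\;T_\alpha(N,1,\epsilon)\le CN\epsilon^{-2}\log N\,\log(N/\epsilon)$.*

## 7. A Family of Hard Systems

Let $g=1$ or $g=\lceil48\log N\rceil$, and assume that $N\ge40g$. Put
$$B=\Big\lfloor\frac N{40g}\Big\rfloor,\qquad d=gB,\qquad R=N-2d-2,\qquad q=\lceil2\log N\rceil.$$
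Then $N/80\le d\le N/40$ and $R\ge\max\{32d,N/2\}$. All our lower bounds follow from the next result.

**Theorem 4.** *Let $h$ be admissible. Suppose that an integer $1\le r\le R$ and numbers $a,b,\sigma>0$ satisfy, with $\tau=16b\epsilon$,*
$$a\le\frac1{8d},\qquad b\le\frac14,\qquad 8q\sigma\le a,\tag{5}$$
$$r\,h'\Big(\frac r{2R}\Big)\ge h'\Big(\frac{\min\{a,b\}}2\Big),\tag{6}$$
$$d\sigma\,[h'(a)-h'(a+\sigma)]\ge8\tau\,[h'(b-\tau)-h'(b+\tau)].\tag{7}$$
*Let $\max\{g+1,r\}\le s\le N$.*

(i) *If $g=1$, then $T_h(N,s,\epsilon)>a/(700q\sigma^2)$.*

(ii) *If $g=\lceil48\log N\rceil$, then $T_h(N,s,\epsilon)>a/(64\sigma^2)$.*

The proof occupies the rest of this section. Note that $\tau\le b/2$.

### 7.1. The Switch

Fix a code $\mathcal K\subseteq\{-1,1\}^g$ whose distinct words differ in at least $g/4$ positions, and a labeling $\chi:\mathcal K\to\{-1,1\}$. Both are chosen in §§7.4 and 7.5. Put
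$$\Theta=\{xk:\ k\in\mathcal K,\ 1\le x\le4q\},\qquad\chi(xk)=\chi(k).$$
The state distribution depends on a parameter $\theta=(\theta^1,\dots,\theta^B)\in\Theta^B$. We call $\theta^i$ its $i$th *block*.

There are three kinds of users:

- $2d$ *probes* $(i,j,\pm1)$, where $1\le i\le B$ and $1\le j\le g$;
- two *targets*, named $+1$ and $-1$;
- $R$ *fillers*.

The states and decisions are as follows.

| State | Probability | Decisions |
|---|---|---|
| Signal state $(i,j,\pm1)$ | $a\mp\sigma\theta^i_j$ | Serve probe $(i,j,\pm1)$ at rate 1. |
| Base state | $1/4$ | Serve both targets at rate $4(b-\tau)$. |
| Choice state $i$, $1\le i\le B$ | $1/(4B)$ | Pick $k\in\mathcal K$. Serve the probes $(i,j,k_j)$, $j\le g$, at rate $4B\sigma$, and target $\chi(k)$ at rate $8\tau$. |
| Open state | $\pi_o=1/2-2da$ | Serve any one user, or any $r$ fillers, at rate 1. |

By (5), the signal probabilities are at least $a/2$, all rates lie in $[0,1]$, and $1/4\le\pi_o\le1/2$. The probabilities sum to 1, and the open state gives (A2). Thus every $\theta$ defines a system in $\mathcal S(N,s)$. The switch itself does not depend on $\theta$.

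### 7.2. Optimal Throughputs

Put $\bar\chi(\theta)=B^{-1}\sum_i\chi(\theta^i)$. We use the subscripts $\pm$ for the two targets.

**Lemma 2.** *In the system with parameter $\theta$, $\;u^*_\pm=b\pm\tau\bar\chi(\theta)$, and every filler has optimal throughput $\pi_or/R$.*

**Proof.** Write $\theta^i=x_ik^i$. Consider the static rule that picks $k^i$ in choice state $i$ and serves a uniformly random set of $r$ fillers in the open state. Let $u$ be its mean service vector. The targets and fillers receive the stated throughputs, and
$$u_{(i,j,k^i_j)}=a-\sigma x_i+\sigma\in[a/2,a],\qquad u_{(i,j,-k^i_j)}=a+\sigma x_i\ge a+\sigma.$$

We verify the condition of Lemma 1, calling $\nabla H(u)\cdot\mu$ the *weight* of a decision with rate vector $\mu$. The signal states and the base state have only one decision.

In the open state, any $r$ fillers have weight at least $rh'(r/(2R))$, and a single filler has no more weight than $r$ of them. Every probe and target has throughput at least $\min\{a,b\}/2$. By (6), serving one of them is no better.

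In choice state $i$, replace $k^i$ by another word. In at least $g/4$ positions, service moves from a probe with throughput at most $a$ to one with throughput at least $a+\sigma$. This lowers the weight by at least
$$(g/4)\,4B\sigma\,[h'(a)-h'(a+\sigma)].$$
Changing the target raises it by at most $8\tau[h'(b-\tau)-h'(b+\tau)]$. By (7), $k^i$ has maximal weight. □

### 7.3. Reduction to a Testing Problem

For a signed measure $\nu$ on $\Theta$, define
$$\Xi(\nu)=\iint\Big(1+\frac{2\sigma^2}a\,x\cdot y\Big)^{2T}\nu(dx)\,\nu(dy).$$

**Lemma 3.** *Suppose that a scheduler is $(\epsilon,T)$-accurate for every $\theta\in\Theta^B$. Let $\nu=\nu_+-\nu_-$, where $\nu_\pm$ are probability measures on $\Theta$ and $\int\chi\,d\nu\ge2/3$. Then $\Xi(\nu)\ge N^{-2}$.*

**Proof.** Let $y(t)=\pm1$ if $m(t)$ is a choice state and target $\pm1$ is served. In all other states let $y(t)=0$. Put
$$Y=\frac4T\sum_{t=T}^{2T-1}y(t),\qquad U=U(T+1,2T).$$
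The choice states have total probability $1/4$. So the expected fraction of these $T$ slots with $y(t)=\pm1$ is $(1\pm E_\theta Y)/8$. Let $o_\pm\ge0$ be the contribution of the open state to $E_\theta U_\pm$. By Lemma 2,
$$E_\theta U_\pm-u^*_\pm=\pm\tau\,\big(E_\theta Y-\bar\chi(\theta)\big)+o_\pm.\tag{8}$$
By (2), the left side is at most $2b\epsilon\le\tau/4$ for both signs. Hence
$$|E_\theta Y-\bar\chi(\theta)|\le1/4\quad\text{for all }\theta.\tag{9}$$
Accuracy will not be used again.

Let $P_\theta$ be the law of $(m(0),\dots,m(2T-1))$. Let $Q_\pm$ be the mixture of these laws when the blocks are i.i.d. with law $\nu_\pm$. The conditional mean of $Y$ given the states does not depend on $\theta$, and its absolute value is at most 4. By (9), its means under $Q_+$ and $Q_-$ differ by at least $2/3-1/2$. Therefore
$$\|Q_+-Q_-\|_1\ge1/24.\tag{10}$$

Now fix all blocks except the $i$th. Write $P_x$ for the law with $\theta^i=x$, also allowing $x=0$, and put $Z_x=dP_x/dP_0$. Only the signal probabilities of block $i$ depend on $x$, and the slots are independent. Hence
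$$E_0[Z_xZ_y]=(1+2\sigma^2x\cdot y/a)^{2T}.$$
By the Cauchy–Schwarz inequality,
$$\Big\|\int P_x\,\nu(dx)\Big\|_1=E_0\Big|\int Z_x\,\nu(dx)\Big|\le\sqrt{\Xi(\nu)}.$$
Changing the law of the blocks from $\nu_-$ to $\nu_+$ one at a time gives $\|Q_+-Q_-\|_1\le B\sqrt{\Xi(\nu)}$. Since $24B\le N$, the claim follows from (10). □

It remains to choose $\mathcal K$, $\chi$, and $\nu$ so that $\Xi(\nu)<N^{-2}$. Put $\lambda=4T\sigma^2/a$.

### 7.4. Proof of Theorem 4(i)

Take $\mathcal K=\{-1,1\}$ and $\chi(k)=k$. Then $\Theta=\{x:1\le|x|\le4q\}$, and $\chi$ is the sign function.

Let $F$ be a polynomial of degree at most $q$. Put $A=\max_{[-4q,4q]}|F|$ and $\delta=\max_\Theta|F-\chi|$. Bernstein's inequality (DeVore and Lorentz 1993, Chapter 4) states that
$$|F'(x)|\le qA\,(16q^2-x^2)^{-1/2},\qquad|x|<4q.$$
In particular, $|F'|\le A/3$ on $[-1,1]$. It follows that $A\le1+\delta+A/3$, and then
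$$2(1-\delta)\le F(1)-F(-1)\le2A/3\le1+\delta.$$
Thus $\delta\ge1/3$ for every such $F$.

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu$ on $\Theta$, of total variation 2, that annihilates all these polynomials and has $\int\chi\,d\nu\ge2/3$. Since it annihilates constants, its positive and negative parts are probability measures.

Suppose that $T\le a/(700q\sigma^2)$, so that $16eq\lambda\le1/4$. Using the binomial theorem and $i!\ge(i/e)^i$, we obtain
$$\Xi(\nu)=\sum_{i>q}\binom{2T}i\Big(\frac{2\sigma^2}a\Big)^i\Big(\int x^i\,d\nu\Big)^2\le4\sum_{i>q}\frac{(16q^2\lambda)^i}{i!}\le4\sum_{i>q}4^{-i}<N^{-2}.$$
By Lemma 3, no scheduler is $(\epsilon,T)$-accurate on $\mathcal S(N,s)$. □

### 7.5. Proof of Theorem 4(ii)

Take a maximal subset of $\{-1,1\}^g$ with pairwise Hamming distances at least $g/4$. The balls of radius $g/4$ around its words cover the cube. By Hoeffding's inequality, each ball contains at most a fraction $e^{-g/8}$ of the cube. Deleting one word if necessary, we get a code $\mathcal K$ of even size at least $e^{g/8}/2$.

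Split $\mathcal K$ into pairs. Independently for each pair, label a uniformly chosen member $+1$ and the other $-1$. Let $\nu_\pm$ be uniform on the words labeled $\pm1$. Then $\int\chi\,d\nu=2$, and
$$\Xi(\nu)=\frac4{|\mathcal K|^2}\sum_{k,k'\in\mathcal K}\chi(k)\chi(k')\Big(1+\frac{2\sigma^2}a\,k\cdot k'\Big)^{2T}.$$
Over the random labeling, every term with $k\ne k'$ has nonpositive mean. Every diagonal term is at most $e^{\lambda g}$.

Suppose that $T\le a/(64\sigma^2)$, so that $\lambda\le1/16$. Then some labeling has
$$\Xi(\nu)\le4e^{\lambda g}/|\mathcal K|\le8e^{-g/16}\le8N^{-3}<N^{-2}.$$
Apply Lemma 3 to the switch with this labeling. □

## 8. Proofs of Theorems 1 and 3

In both proofs we apply Theorem 4 with $g=1$ for the first bound and with $g=\lceil48\log N\rceil$ for the second. In the second case, $g+1\le50\log N\le s$.

**Proof of Theorem 1.** Choose
$$r=1,\quad a=\frac1{8d},\quad b=\frac14\qquad\text{if }\alpha\ge1,$$
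$$r=\min\{s,R\},\quad a=b=\frac{r^{1-1/\alpha}}{8d}\qquad\text{if }\alpha<1.$$
We have $rh'(r/(2R))=h'(r^{1-1/\alpha}/(2R))$ and $R\ge32d$, so (6) holds.

Define $\sigma$ by $d\sigma^2=16\tau^2(4a/b)^{\alpha+1}$. Equivalently,
$$(\sigma/a)^2=4^{\alpha+7}(a/b)^{\alpha-1}\epsilon^2/d.$$
In both cases $(a/b)^{\alpha-1}\le1$, so (5) holds for $N\ge N_0(\alpha)$. By the mean value theorem,
$$h'(a)-h'(a+\sigma)\ge\alpha\sigma(2a)^{-\alpha-1},\qquad h'(b-\tau)-h'(b+\tau)\le2\alpha\tau(b/2)^{-\alpha-1}.$$
These inequalities give (7). Finally,
$$\frac a{\sigma^2}=4^{-\alpha-7}\,\frac{d\,(b/a)^{\alpha-1}}{a\,\epsilon^2}\ge\frac{cG}{\epsilon^2},$$
where we used $r\ge s/2$ for $\alpha<1$. Theorem 4 gives both bounds.

Now let $\alpha\ge1$, so that $\tau=4\epsilon$. It suffices to derive (9) from each of (3) and (4). Under (3), the left side of (8) is at most $\epsilon=\tau/4$, and (9) follows as before.

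Under (4), the fillers together receive at least $(1-\epsilon)\pi_o$. They are served only in the open state, which serves one user at a time because $r=1$. Hence $o_\pm\le\epsilon\pi_o\le\epsilon/2$. Also, $u^*_\pm-E_\theta U_\pm\le2b\epsilon=\epsilon/2$. By (8), $\tau|E_\theta Y-\bar\chi(\theta)|\le\epsilon$, which is (9). □

**Proof of Theorem 3.** Take $r=1$ and $b=1/(16d)$. Divide $[b-\tau,b+\tau]$ into $J=\lfloor\sqrt d/2\rfloor$ intervals of length $\sigma=2\tau/J$. On one of them, say $[a,a+\sigma]$, the decrease of $h'$ is at least a fraction $1/J$ of its total decrease. Since $d\sigma/J=2d\tau/J^2\ge8\tau$, condition (7) holds.

We have $b/2\le a\le3b/2$ and $\sigma/a\le2/J$. So (5) holds when $N$ exceeds an absolute constant. Condition (6) holds because $\min\{a,b\}\ge1/(32d)\ge1/R$. Finally,
$$\frac a{\sigma^2}\ge\frac{bJ^2}{8\tau^2}=\frac{dJ^2}{128\,\epsilon^2},$$
which is at least an absolute constant times $N^2/\epsilon^2$. Apply Theorem 4. □

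## 9. Proofs of Theorem 2 and Proposition 1

In this section $h'(x)=x^{-\alpha}$, and a system in $\mathcal S(N,s)$ is fixed. Write
$$u=u^*,\qquad u_{\min}=\min_nu_n,\qquad p_n=u_n^{-\alpha},\qquad P=\sum_np_n,\qquad w=\min_nu_n^{1-\alpha}.$$

### 9.1. Preliminary Estimates

**Lemma 4.** *We have $u_{\min}\ge1/(4N)$ if $\alpha\ge1$, and $u_{\min}\ge4^{-1/\alpha}s^{1-1/\alpha}/N$ if $\alpha<1$. Consequently, $u_{\min}\ge cN/G$ and $P/w\le CG$.*

**Proof.** Since $u$ maximizes $p\cdot v$ over $V$, (A2) gives $u_{\min}^{-\alpha}/4\le\sum_nu_n^{1-\alpha}$. If $\alpha\ge1$, the sum is at most $Nu_{\min}^{1-\alpha}$. If $\alpha<1$, it is at most $N^\alpha s^{1-\alpha}$, by concavity and $\sum_nu_n\le s$. This proves the bounds on $u_{\min}$.

Next, $P\le Nu_{\min}^{-\alpha}$. Moreover, $w\ge1$ if $\alpha\ge1$, and $w=u_{\min}^{1-\alpha}$ otherwise. The bound on $P/w$ follows. □

The next inequality replaces the second-order expansion used in Frank–Wolfe analyses such as that of Neely (2019). It remains valid arbitrarily close to the singularity at zero.

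**Lemma 5.** *Let $\varphi$ be concave and differentiable on $(0,\infty)$, and let $f=\varphi-\eta\varphi'$. For $y>0$ and $0\le z\le\eta$,*
$$f(y+z)-f(y)\ge z\varphi'(y).$$

**Proof.** The left side is at least $z\varphi'(y+z)+\eta[\varphi'(y)-\varphi'(y+z)]$. The bracket is nonnegative, so $\eta$ may be replaced by $z$. □

Define
$$L(x)=\sum_n\big[h(u_n)+p_n(x_n-u_n)-h(x_n)\big],\qquad\Lambda_\beta(x)=L(x)+\beta\sum_nh'(x_n).$$
The function $L$ is convex, and each of its terms is nonnegative.

**Lemma 6.** *There are $c_1\le1/2$ and $C_1\ge2$ with the following property. Suppose that $\beta_t=\beta\le c_1u_{\min}$ and $X(t)=x\in(0,1]^N$. Then, conditionally on the history before slot $t$,*
$$E\Lambda_\beta(X(t+1))\le(1-\beta/2)\Lambda_\beta(x)+C_1\beta^2P.$$
*Also, $\Lambda_\beta(x)\le3\xi^{-\alpha}P$ for $x\in[\xi,1]^N$.*

**Proof.** Put $y=(1-\beta)x$, $D=D(t+1)$, and $f=h-\beta h'$. Up to an additive constant, $\Lambda_\beta(x)=p\cdot x-\sum_nf(x_n)$. By Lemma 5,
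$$f(y_n+\beta D_n)-f(y_n)\ge\beta D_nh'(y_n).$$
Since $f$ is concave and $\beta\le1/2$,
$$f(x_n)-f(y_n)\le\beta x_nf'(y_n)\le\beta h'(y_n)(x_n+2\alpha\beta).$$
With $v=ED\in V$, we obtain
$$E\Lambda_\beta(X(t+1))-\Lambda_\beta(x)\le\beta\,(p-\nabla H(y))\cdot(v-x)+2\alpha\beta^2\sum_nh'(y_n).$$

The vector $\nabla H(y)$ is a positive multiple of $\nabla H(x)$. By (1), $\nabla H(y)\cdot v\ge\nabla H(y)\cdot u$. Also, $p\cdot v\le p\cdot u$. We may therefore replace $v$ by $u$ in the last display.

Put $J_n=(h'(x_n)-p_n)(u_n-x_n)\ge0$. Since $h'(x_n)\le h'(y_n)\le(1+C\beta)h'(x_n)$ and $|u_n-x_n|\le1$, the right side is at most
$$\beta\sum_n[-J_n+C\beta h'(x_n)].$$
Concavity of $h$ gives $L(x)\le\sum_nJ_n$. Hence
$$E\Lambda_\beta(X(t+1))-(1-\beta/2)\Lambda_\beta(x)\le\beta\sum_n[-J_n/2+C\beta h'(x_n)].$$

If $x_n\ge u_n/2$, then $h'(x_n)\le2^\alpha p_n$. Otherwise $J_n\ge(1-2^{-\alpha})h'(x_n)u_n/2$, and the $n$th term is nonpositive when $c_1$ is small. This proves the first claim.

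The second claim follows from $J_n\le h'(x_n)+p_n$ and $P\ge N$. □

### 9.2. Proof of Theorem 2

Put $\bar\Lambda_t=E\Lambda_{\beta_t}(X(t))$. Note that $X(t)$ stays in $(0,1]^N$.

(i) By Lemma 4, Lemma 6 applies if $c$ is small. Iterating it gives
$$\bar\Lambda_t\le3\xi^{-\alpha}Pe^{-\beta t/2}+2C_1\beta P.$$
Thus, for $t\ge C\beta^{-1}\log(1/(\beta\xi))$,
$$\bar\Lambda_t\le4C_1\beta_tP.\tag{11}$$

We can write
$$L(x)=\sum_nu_n^{1-\alpha}\phi(x_n/u_n),\qquad\phi(z)=h(1)+z-1-h(z).$$
Here $\phi$ is convex, $\phi(1)=\phi'(1)=0$, and $\phi''\ge\alpha2^{-\alpha-1}$ on $(0,2]$. Hence $\phi(z)\ge c_2\epsilon^2$ whenever $|z-1|\ge\epsilon/3$.

By Jensen's inequality, (11), and Lemma 4, $L(EX(t))\le C\beta Gw$. This is less than $c_2\epsilon^2w$ if $c$ is small. Consequently,
$$|EX_n(t)-u_n|\le\epsilon u_n/3\quad\text{for all }n.\tag{12}$$

On a window of length $l=l_2-l_1+1$ in which the parameter equals $\beta$, the update rule gives
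$$U(l_1,l_2)=\frac1l\sum_{t=l_1-1}^{l_2-1}X(t)+\frac{X(l_2)-X(l_1-1)}{\beta l}.\tag{13}$$
For $l\ge1/\beta$, (12) and (13) imply (2).

(ii) By Lemma 4, we can choose $\beta_0=c_3N/G$ so that $\beta_0\le c_1u_{\min}$ throughout $\mathcal S(N,s)$. Let $\beta=c\epsilon^2/G\le\beta_0$, with $c$ as small as required in (i).

Keep the parameter at $\beta_0$ until time $t_0=\lceil C\beta_0^{-1}\log(N/\beta_0)\rceil$. Then (11) holds at $t_0$. Since $\log G\le C\log N$, we have $t_0\le CG$. For $t\ge t_0$, set
$$\beta_{t+1}=\max\{\beta,\ \beta_t(1-\beta_t/4)\}.$$
The function $\Lambda_\beta$ is increasing in its parameter. So, if (11) holds at $t$, Lemma 6 gives
$$\bar\Lambda_{t+1}\le(1-\beta_t/2)\,4C_1\beta_tP+C_1\beta_t^2P\le4C_1\beta_{t+1}P.$$
Thus (11) holds for all $t\ge t_0$.

Until the parameter reaches $\beta$, its reciprocal grows by at least $1/4$ per slot. It therefore equals $\beta$ from time $t_0+\lceil4/\beta\rceil\le CG/\epsilon^2$ on. Now (12) and (13) apply as in (i). □

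### 9.3. Proof of Proposition 1

Let $s=1$. Run the gradient algorithm with a fixed $\beta$ and $X(0)=(1,\dots,1)$. Put
$$\eta=\frac\beta{u_{\min}},\qquad\omega_n=\frac{p_nu_n}{p\cdot u},\qquad z_n(t)=\frac{X_n(t)}{u_n}.$$
By Lemma 4, $\beta\le\eta\le CN\beta$ and $\omega_n\ge N^{-C}$. For a random vector $Z$, write $\langle Z\rangle=E\sum_n\omega_nZ_n$. Operations on vectors are componentwise.

With $y=(1-\beta)z(t)$ and $D=D(t+1)$, we have $z(t+1)=y+\beta D/u$. Fix a real number $\gamma\ge\max\{\alpha,4\}$, and assume that $\gamma\eta\le\epsilon/30$.

*A comparison.* The following is a discrete form of the cooperativity used by Kushner and Whiting (2002). Let $D^*$ be the service given in slot $t$ by the static rule of Lemma 1. It has mean $u$ and is independent of $y$.

Unless all rates in the current state vanish, $D$ serves one user $i$ and $D^*$ serves one user $j$. The two maximization rules give
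$$0<p_iD_i\le p_jD_j^*,\qquad p_iD_iy_i^{-\alpha}\ge p_jD^*_jy_j^{-\alpha}.$$
Hence $y_i\le y_j$. It follows that
$$p_iD_i(y_i+\eta)^{\gamma-1}\le p_jD_j^*(y_j+\eta)^{\gamma-1},\qquad p_iD_iy_i^{-\gamma-1}\ge p_jD_j^*y_j^{-\gamma-1}.$$
Taking expectations,
$$\big\langle(D/u)(y+\eta)^{\gamma-1}\big\rangle\le\big\langle(y+\eta)^{\gamma-1}\big\rangle,\qquad\big\langle(D/u)\,y^{-\gamma-1}\big\rangle\ge\big\langle y^{-\gamma-1}\big\rangle.\tag{14}$$

*Upper bound.* We claim that
$$\langle z(t)^\gamma\rangle^{1/\gamma}\le\rho_t,\qquad\text{where }\rho_t=e^{2\gamma\eta}+(1-\beta)^t/u_{\min}.$$
This holds at $t=0$. Suppose that it holds at $t$, and put $\rho=(1-\beta)\rho_t\ge1/2$. The mean value theorem, (14), and the inequalities of Jensen and Minkowski give
$$\langle z(t+1)^\gamma\rangle\le\langle y^\gamma\rangle+\gamma\beta\langle(y+\eta)^{\gamma-1}\rangle\le\rho^\gamma+\gamma\beta(\rho+\eta)^{\gamma-1}\le(\rho+\beta e^{2\gamma\eta})^\gamma=\rho_{t+1}^\gamma.$$

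*Lower bound.* Put $\psi(x)=x^{-\gamma}+\gamma\eta x^{-\gamma-1}$ and $\zeta=1-1/\gamma-2\gamma\eta$. We claim that $\langle\psi(z(t))\rangle\le\psi(\zeta)$. This holds at $t=0$, because all $z_n(0)\ge1$. Suppose that it holds at $t$. Lemma 5 with $\varphi(x)=-x^{-\gamma}$, together with (14), gives
$$\langle\psi(z(t+1))\rangle\le\langle\psi(y)\rangle-\gamma\beta\langle y^{-\gamma-1}\rangle.$$
If $\langle y^{-\gamma-1}\rangle\le\zeta^{-\gamma-1}$, Jensen's inequality gives $\langle\psi(y)\rangle\le\psi(\zeta)$, and the claim follows. Otherwise the right side is at most
$$\psi(\zeta)\Big[(1-\beta)^{-\gamma-1}-\frac{\gamma\beta}{\zeta+\gamma\eta}\Big].$$
The bracket is at most 1, because
$$(1-\beta)^{-\gamma-1}-1\le\frac{\gamma\beta}{\gamma/(\gamma+1)-\gamma\beta},\qquad\zeta+\gamma\eta\le\frac\gamma{\gamma+1}-\gamma\beta.$$

*Conclusion.* Since $\psi(\zeta)\le2\zeta^{-\gamma}$, the two claims and Jensen's inequality yield
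$$(\omega_n/2)^{1/\gamma}\zeta\le Ez_n(t)\le\omega_n^{-1/\gamma}\rho_t.$$
Take $\gamma=C\epsilon^{-1}\log N$ with $C$ large. Then take $\beta=c\epsilon^2/(N\log N)$ with $c$ small enough that $\gamma\eta\le\epsilon/30$. Now (12) holds for $t\ge C\beta^{-1}\log(N/\epsilon)$, and (13) completes the proof. □

## 10. Concluding Remarks

**The Limit of Improvement.** An i.i.d. state process is a special case of the Markov model of Stolyar (2005). By Theorem 1, no modification of the PF algorithm can guarantee Euclidean error $\epsilon$ on all of $\mathcal S(N,N)$ in fewer than order $N^2/\epsilon^2$ slots. This includes other averaging schemes and schedulers that estimate $\pi$ and solve the optimization problem exactly. The proof of Lemma 3 applies to any window within the first $2T$ slots, so averaging from time zero does not help.

**The Hard Systems.** For $\alpha\ge1$, the switch of §7.4 has $O(N)$ states and $O(N)$ decisions in total, and it serves at most two users per slot. Its rates are tuned to $N$, $\epsilon$, and the utility. The lower bounds are worst-case statements, and a particular system may converge much faster. We have not tried to optimize the constants.

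**What Is Not Proved.** The upper bounds use independence of the states, and we do not extend them to Markov states. For $2\le s<50\log N$, the bounds of Theorems 1 and 2 differ by a factor $\log N$, and we do not know which is sharp.
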